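\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,text={460pt,660pt},centering]{geometry}
\usepackage{amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hyp}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\E}{\mathsf{E}}

\title[The price of almost uniform vaccination]{The price of almost uniform vaccination\\ in a heterogeneous SIS model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
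In a heterogeneous population, targeted vaccination usually reaches a given
effective reproduction number $R_e$ with fewer doses than uniform vaccination.
We ask what share of this saving remains when the coverages of any two groups
may differ by at most $\delta$.

We compute the worst value of this share exactly, over all models with reciprocal
contacts, for every $\delta$ and every target $R_e\leq pR_0$. It is at least
$\frac49\,\delta\min(\delta,p,1-p)$, and it is equivalent to
$(2\delta/(3-p))^2$ for small $\delta$. The bound requires neither convexity nor
irreducibility, it holds for arbitrary feature spaces, and it is already sharp for
three groups. Without reciprocity, the worst share is zero for every $\delta<1$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

An optimal allocation of vaccine can be very unequal: some groups are fully
vaccinated while others receive nothing. Uniform vaccination avoids this, but it
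needs more doses. In their study of the Pareto frontier of the
infinite-dimensional SIS model, Delmas, Dronnier and Zitt
\cite[Section~2.1.1]{ddz} propose an intermediate class, the \emph{almost
uniform} strategies, whose oscillation is at most some $\delta\in(0,1)$. Their
theory applies to this class, which thus has its own Pareto frontier, lying between
the unconstrained frontier and the outcomes of the uniform strategies.

That work does not ask where this frontier lies. If targeting saves doses, must a
small amount of targeting save a definite part of them? The function $R_e$ is not
convex in general, so the benefit might appear only for very unequal allocations.
We show that this happens for some directed contact patterns and never for
reciprocal ones. In the latter case we find the best possible guarantee.

\subsection{Almost uniform strategies and their savings}

The features of the individuals form a probability space
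$(\Omega,\mathscr F,\mu)$. The model is given by a transmission rate kernel $k$
and a recovery rate $\gamma$; see Section~\ref{sec:setting} for the standing
integrability assumption. A strategy is an element $\eta$ of
$\Delta=\{\eta\in L^\infty:\zero\leq\eta\leq\un\}$, where $\eta(x)$ is the
proportion of \textbf{non-vaccinated} individuals with feature $x$. Put
$\kk(x,x')=k(x,x')/\gamma(x')$. The effective reproduction number $R_e(\eta)$ is
the spectral radius of the integral operator with kernel $\kk(x,x')\eta(x')$. We
always assume that $R_0=R_e(\un)$ is positive. The cost is affine:
\[
 C(\eta)=\int_\Omega(1-\eta)\,c_{\mathrm{aff}}\,\rd\mu
 \quad\text{with } c_{\mathrm{aff}}\in L^1_+ ,
\]
and $c_{\mathrm{aff}}=\un$ gives the uniform cost. The set of almost uniform
strategies, denoted by $\Delta_{\mathrm{Osc}}$ in \cite{ddz}, is:
\[
 \Delta_\delta=\{\eta\in\Delta:\operatorname{ess\,sup}\eta-
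 \operatorname{ess\,inf}\eta\leq\delta\}.
\]

Fix $p\in(0,1)$ and the target $R_e\leq pR_0$. Herd immunity corresponds to
$p=1/R_0$. The cheapest uniform strategy that meets the target is $p\un$. The
\emph{saving} allowed by an oscillation $\delta$ is:
\[
 S(p,\delta)=C(p\un)-\min\{C(\eta):\eta\in\Delta_\delta,\ R_e(\eta)\leq pR_0\}.
\]
Thus $S(p,0)=0$, while $S(p,1)$ is the horizontal distance from the outcome of
$p\un$ to the unconstrained Pareto frontier. We study the share
$S(p,\delta)/S(p,1)$.

We call the model \emph{reciprocal} if there is a measurable function
$d:\Omega\to(0,+\infty)$ such that:
\begin{equation}\label{eq:recip}
 d(x)\,\kk(x,x')=d(x')\,\kk(x',x)\qquad \mu\otimes\mu\text{-a.e.}
\end{equation}
This holds when $k$ is symmetric, for instance on an undirected graph. It also
holds when $k(x,x')=f(x)k_0(x,x')g(x')$, with a symmetric contact kernel $k_0$, a
positive susceptibility $f$ and a positive infectiousness $g$: take
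$d=g/(f\gamma)$.

\subsection{Literature on equitable vaccination strategies}

The conflict between equity and efficiency in vaccine allocation has been examined
mostly by computation on specific models. Keeling and Shattock \cite{ks} exhibit
optimal allocations that are very unequal, Yi and Marathe \cite{ym} measure the
trade-off by simulation, and Enayati and \"Ozalt{\i}n \cite{eo} add an equity
constraint to the minimization of the number of doses. More recently, Feng, Lin,
Zhou and Tian \cite{flzt} study numerically when prioritization is worthwhile at
all. The idea of bounding the loss due to fairness over a whole class of
allocation problems is that of the \emph{price of fairness}; see Bertsimas, Farias
and Trichakis \cite{bft}, and also \cite{bvw}. We know of no previous worst-case
bound for $S(p,\delta)/S(p,1)$.

The closest results concern convexity. If $R_e$ is convex and $\eta$ meets the
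target, then so does $(1-\delta)p\un+\delta\eta$, and therefore
$S(p,\delta)\geq\delta S(p,1)$. Convexity holds for diagonally symmetrizable
kernels with a non-negative spectrum \cite{friedland,ddz-Re}, and it implies that
uniform strategies are optimal when the degree is constant
\cite[Proposition~5.4]{ddz-reg}. This spectral condition is restrictive: it fails
for every graph that has an edge and no loop.

Without convexity, a factor $\delta^2$ is suggested by quadratic programming.
There, it is a classical observation that shrinking a symmetric feasible set by a
factor $\delta$ preserves a share $\delta^2$ of the possible improvement; see
\cite{ye} for this type of estimate. That observation concerns a single quadratic
function and does not apply to a spectral radius, but it motivates
Section~\ref{sec:averages}.

\subsection{Main results}

\subsubsection{The worst share for reciprocal contacts}

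For $p,\delta\in(0,1)$, let $\Theta(p,\delta)$ be the infimum of
$S(p,\delta)/S(p,1)$ over all reciprocal models and all affine costs such that
$S(p,1)>0$. For $0\leq u<p<v<1$, set:
\begin{equation}\label{eq:abt}
 a=\frac{p(1-v)(p+u)}{(1-p)(u+v)},\qquad
 b=\frac{p(1-u)(p+v)}{(1-p)(u+v)},\qquad
 \theta=\theta(u,v)=\frac{(v-p)(p-u)}{(1-p)(1+p-u-v)}.
\end{equation}
We say that the pair $(u,v)$ is \emph{admissible} if:
\begin{equation}\label{eq:adm}
 v-a\leq\delta,\qquad b-u\leq\delta\qquad\text{and}\qquad b\leq 1.
\end{equation}

\begin{theorem}[The price of almost uniform vaccination]\label{th:main}
For all $p,\delta\in(0,1)$, we have:
\[
 \Theta(p,\delta)=\max\{\theta(u,v):(u,v)\text{ admissible}\}.
\]
The infimum defining $\Theta$ is unchanged if it is restricted to models with
three groups, a symmetric kernel $k$, the recovery rate $\gamma=\un$ and the
uniform cost.
\end{theorem}

A maximizing pair is obtained by solving two algebraic equations, see
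Section~\ref{sec:saturated}. For example, $\Theta(1/2,1/2)\approx0.177$. The
general behavior is as follows.

\begin{corollary}[The square law]\label{cor:square}
With $\delta_*=\min(\delta,p,1-p)$, we have:
\[
 \frac49\,\delta\delta_*\leq\Theta(p,\delta)\leq\frac{\delta\delta_*}{1-\delta}
 \qquad\text{and}\qquad
 \lim_{\delta\to0}\frac{\Theta(p,\delta)}{\delta^2}=\frac4{(3-p)^2}.
\]
In particular, the constant $4/9$ cannot be improved.
\end{corollary}

For herd immunity, that is, for the eradication of the disease in the SIS model,
the limit equals $(2R_0/(3R_0-1))^2$. The corollary also gives a local-to-global
principle: in a reciprocal model, a uniform strategy that is optimal in
$\Delta_\delta$ for one $\delta>0$ is optimal in $\Delta$.

The lower bound comes from a statement that does not involve the cost, and that
takes the place of convexity.

\begin{theorem}[Splitting]\label{th:split}
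Consider a reciprocal model and an admissible pair $(u,v)$. There is
$\lambda\in(0,1)$, depending only on $p,u,v$, with the following property. For
every $\eta\in\Delta$ with $R_e(\eta)\leq pR_0$, there exist
$\xi,\zeta\in\Delta_\delta$ such that:
\[
 R_e(\xi)\leq pR_0,\qquad R_e(\zeta)\leq pR_0\qquad\text{and}\qquad
 (1-\lambda)\xi+\lambda\zeta=(1-\theta)p\un+\theta\eta.
\]
\end{theorem}

The mixture on the right may miss the target. It is nevertheless the mean of a
lottery between two almost uniform strategies, both of which meet the target.

\subsubsection{The role of reciprocity}

No guarantee survives if \eqref{eq:recip} is dropped.

\begin{proposition}[Directed contacts]\label{prop:directed}
Let $p,\delta\in(0,1)$, and consider $\gamma=\un$ and the uniform cost.
\begin{enumerate}[(i)]
\item\label{it:three} There is a positive kernel on three groups such that
$S(p,\delta)=0<S(p,1)$.
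\item\label{it:circle} If $\delta<p$ and $\varepsilon\in(0,1)$, there is a bounded
kernel such that $S(p,\delta)\leq\varepsilon$, although a strategy of cost
$\varepsilon$ achieves $R_e=0$.
\end{enumerate}
\end{proposition}

\subsubsection{An illustrative example: the bipartite graph}

Take two groups of equal size, each infecting only the other, and the uniform
cost. Then $R_e(\eta)=R_0\sqrt{\eta_1\eta_2}$, and $(1,p^2)$ is an optimal
strategy. Every proper mixture of this strategy with $p\un$ misses the target. The
best almost uniform strategies lie on the hyperbola $\eta_1\eta_2=p^2$, which
gives:
\[
 S(p,\delta)=\sqrt{p^2+\delta^2/4}-p\quad\text{for }\delta\leq1-p^2,
 \qquad S(p,1)=(1-p)^2/2.
\]
The order $\delta^2$ is already visible here. The sharp constant in
Corollary~\ref{cor:square} comes from a different population, made of two almost
homogeneously mixed groups and a third, very small, group in contact with only one
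of them.

\subsection{Structure of the paper}

Section~\ref{sec:split} proves the splitting theorem for self-adjoint operators.
Section~\ref{sec:pairs} studies the admissible pairs and constructs the polynomial
that certifies optimality. Section~\ref{sec:sis} returns to the SIS model and
proves the results above. It also shows that they do not extend to a positive
target on the endemic prevalence.

\section{Splitting a strategy}\label{sec:split}

\subsection{The setting}

Throughout this section, $p,\delta\in(0,1)$ and an admissible pair $(u,v)$ are
fixed.

\begin{hyp}[On the operator]\label{hyp:T}
The measure $\nu$ on $\Omega$ is $\sigma$-finite and equivalent to $\mu$. The
operator $T$ on $H=L^2(\nu)$ is compact, is given by a symmetric non-negative
kernel with respect to $\nu$, and satisfies $\|T\|\leq1/p$.
\end{hyp}

Let $\langle\cdot,\cdot\rangle$ be the scalar product of $H$. We say that
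$\eta\in\Delta$ is \emph{protective} if:
\begin{equation}\label{eq:prot}
 \langle\eta f,T(\eta f)\rangle\leq\langle\eta f,f\rangle
 \quad\text{for all }f\in H.
\end{equation}
In particular $p\un$ is protective. Set:
\[
 \sigma=u+v,\qquad N=1+p-u-v>0,\qquad \lambda=\frac{(p-u)(1-u)}{(v-u)N}.
\]

\begin{proposition}[Splitting of protective strategies]\label{prop:split}
Suppose Assumption~\ref{hyp:T} holds and $\eta$ is protective. Then there are
protective strategies $\xi,\zeta\in\Delta_\delta$ with
$(1-\lambda)\xi+\lambda\zeta=(1-\theta)p\un+\theta\eta$.
\end{proposition}

\subsubsection*{Outline of the section}
A strategy of the form $U/V$, with $V>0$ and $TU\leq V$, is protective by the Schur
test. We look for families $U_t$ and $V_t$, affine in $t\in[0,1]$, with $V_t$
close to $TU_t$, and we take $\xi=U_u/V_u$ and $\zeta=U_v/V_v$. We first prescribe
$U$ as a pointwise function of $V$ and $\eta$, and then solve the resulting fixed
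point equation. The necessary a priori bound transfers information from $t=p$ and
$t=1$, where we use that $p\un$ and $\eta$ are protective, to $t=u$ and $t=v$.

\subsection{Two averages with the same moments}\label{sec:averages}

Direct expansions give:
\begin{equation}\label{eq:compl}
 1-\lambda=\frac{(v-p)(1-v)}{(v-u)N},\qquad
 1-\theta=\frac{(1-u)(1-v)}{(1-p)N},
\end{equation}
so that $\lambda,\theta\in(0,1)$, as well as:
\begin{equation}\label{eq:ab-p}
 p-a=\frac{p(v-p)(1+u)}{(1-p)\sigma},\qquad
 b-p=\frac{p(p-u)(1+v)}{(1-p)\sigma}.
\end{equation}
For a function $f$ of $t$, write $\E[f]=(1-\lambda)f(u)+\lambda f(v)$. For
$e\in\{0,1\}$, let $h_e$ be the affine function with $h_e(p)=p$ and $h_e(1)=e$,
and let $m_e=(1-\theta)p+\theta e$. Thus $h_1(t)=t$ and $h_0(t)=p(1-t)/(1-p)$. By
\eqref{eq:abt}, we have:
\begin{equation}\label{eq:order}
 0<a<h_0(v)<p<h_0(u)<b\qquad\text{and}\qquad 0<m_0<p<m_1<1.
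\end{equation}

\begin{lemma}[Moment identities]\label{lem:moments}
\leavevmode
\begin{enumerate}[(i)]
\item\label{it:cubic} If $P$ is a polynomial of degree at most $3$, with
coefficient $c$ for $t^3$, then:
\[
 \E[P]=(1-\theta)P(p)+\theta P(1)-c\,\theta(1-u)(1-p)(1-v).
\]
\item\label{it:g} Let $V$ be affine with $\Sigma=V(u)+V(v)>0$, and set:
\[
 g_V(t)=h_0(t)\Bigl(1-\frac{V(t)-V(p)}{\Sigma}\Bigr).
\]
Then $\E[g_V]=m_0$ and $\E[g_VV^2]=m_0V(p)^2$. For $V(t)=t$, we have $g_V(u)=b$
and $g_V(v)=a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Using \eqref{eq:compl}, one checks Point~\ref{it:cubic} on $1$, $(t-u)(t-v)$,
$(t-p)(t-1)$ and $(t-u)(t-p)(t-v)$. These polynomials form a basis as $N\neq0$.

The polynomial $g_V$ has degree at most $2$, with $g_V(p)=p$ and $g_V(1)=0$, so
$\E[g_V]=m_0$. The product $(\Sigma-V(t)+V(p))(V(t)+V(p))$ takes the same value at
$t=u$ and $t=v$. Hence, on $\{u,v\}$, the function $g_V\,(V^2-V(p)^2)$ is a
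constant multiple of $h_0\,(V-V(p))$. The latter has degree at most $2$ and
vanishes at $p$ and $1$, so its average is zero. This gives the second identity.
The last claim is the definition of $a$ and $b$.
\end{proof}

The strategies $\xi$ and $\zeta$ will take their values in the respective
intervals:
\[
 I=[\min(u,m_0),\max(b,m_1)]\qquad\text{and}\qquad J=[a,v].
\]

\begin{lemma}\label{lem:IJ}
The intervals $I$ and $J$ are contained in $[0,1]$ and have length at most
$\delta$.
\end{lemma}

\begin{proof}
By \eqref{eq:adm} and \eqref{eq:order}, only the length of $I$ needs a proof. With
$r=(v-p)/N$, we have:
\[
 m_1=p+r(p-u)=v-r(1-v),\qquad
 m_0=p-\frac{pr}{1-p}(p-u)=(1+r)h_0(v).
\]
If $m_1>b$, then \eqref{eq:ab-p} gives $r>p(1+v)/((1-p)\sigma)\geq a/(1-v)$. Hence
$m_1<v-a\leq\delta$ and $I\subset[0,\delta]$. If $m_0<u$, then $pr>1-p$, that is,
$rh_0(v)>1-v$. Hence $m_0>a+1-v\geq1-\delta$ and $I\subset[1-\delta,1]$. In the
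remaining case, $I=[u,b]$.
\end{proof}

\subsection{The pointwise construction}

\begin{lemma}\label{lem:point}
To each $e\in[0,1]$ and each affine function $V$ which is positive on $[0,1]$, one
can associate an affine function $U$, non-negative on $[0,1]$, and two numbers
$Y,Z\in[0,\max_{[0,1]}V]$, depending continuously on $(e,V)$, such that:
\begin{enumerate}[(i)]
\item\label{it:range} $U(u)/V(u)\in I$, $U(v)/V(v)\in J$ and
$\E[U/V]=(1-\theta)p+\theta e$.
\item\label{it:sign} $U(p)\leq pY$ and $U(1)\geq eZ$.
\item\label{it:energy}
$\E[UV]\leq(1-\theta)\,pY\,(2V(p)-Y)+\theta\,eZ\,(2V(1)-Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first treat $e\in\{0,1\}$. Let $V'$ be the slope of $V$, and write
$\xi=U(u)/V(u)$ and $\zeta=U(v)/V(v)$.

\medskip
\emph{Case 1: either $e=1$ and $V'\geq0$, or $e=0$ and $V'\leq0$.} Set:
\[
 c=\frac{m_e}{\E[h_e/V]},\qquad U=c\,h_e,\qquad Y=Z=c.
\]
Since $\E[h_e]=m_e$, the number $c$ is a weighted harmonic mean of $V(u)$ and
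$V(v)$, and lies between them. We have $\E[U/V]=m_e$, and \ref{it:sign} holds with
equalities. By Lemma~\ref{lem:moments}~\ref{it:cubic}, the right-hand side of
\ref{it:energy} is $2c\,\E[h_eV]-c^2m_e$. So \ref{it:energy} reduces to
$\E[h_e]^2\leq\E[h_e/V]\,\E[h_eV]$, which is the Cauchy--Schwarz inequality.

If $e=1$, then $V(u)\leq c\leq V(v)$, and $t/V(t)$ is increasing as $V(0)>0$. This
gives $u\leq\xi\leq m_1\leq\zeta\leq v$. If $e=0$, then $V(v)\leq c\leq V(u)$, and
$(1-t)/V(t)$ is decreasing as $V(1)>0$. This gives
$h_0(v)\leq\zeta\leq m_0\leq\xi\leq h_0(u)$. In both cases \ref{it:range} follows
from \eqref{eq:order}.

\medskip
\emph{Case 2: $e=1$ and $V'\leq0$.} Set:
\[
 U(t)=tV(t)-V'\,(t-u)(t-v),\qquad Y=V(p),\qquad Z=V(1).
\]
The function $U$ is affine, with $\xi=u$ and $\zeta=v$, so \ref{it:range} holds.
The sign of $V'$ gives $U(0)\geq0$, $U(p)\leq pV(p)$ and $U(1)\geq V(1)$. Finally,
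the coefficient of $t^3$ in $tV(t)^2$ is non-negative, so by
Lemma~\ref{lem:moments}~\ref{it:cubic}:
\[
 \E[UV]=\E[tV^2]\leq(1-\theta)pV(p)^2+\theta V(1)^2.
\]
This is \ref{it:energy}.

\medskip
\emph{Case 3: $e=0$ and $V'\geq0$.} Let $U$ be the affine function that agrees
with $g_VV$ at $u$ and $v$, and set $Y=V(p)$ and $Z=V(1)$. We have
$g_V(t)=h_0(t)(1-r(t-p))$ with $r=V'/\Sigma$, and $r\in[0,1/\sigma]$ because
$\Sigma=2V(0)+\sigma V'$. Therefore:
\[
 a\leq\zeta\leq h_0(v)<p<h_0(u)\leq\xi\leq b.
\]
Together with Lemma~\ref{lem:moments}~\ref{it:g}, this gives \ref{it:range}, and
\ref{it:energy} with equality. Since $\xi\geq\zeta\geq0$ and $vV(u)\geq uV(v)$, we
get $(v-u)U(0)=vU(u)-uU(v)\geq0$. We also have:
\[
 (v-u)U(1)=(1-u)U(v)-(1-v)U(u)
 =\frac{p(1-u)(1-v)}{(1-p)\Sigma}\,V(p)\bigl(V(v)-V(u)\bigr)\geq0.
\]
So $U$ is non-negative on $[0,1]$. As $UV$ has degree at most $2$,
Lemma~\ref{lem:moments} gives:
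\[
 (1-\theta)U(p)V(p)+\theta U(1)V(1)=\E[UV]=(1-\theta)pV(p)^2.
\]
Hence $U(p)\leq pV(p)$, which completes \ref{it:sign}.

\medskip
When $V$ is constant, all the formulas reduce to $U=Vh_e$ and $Y=Z=V$. They thus
define continuous maps $V\mapsto(U^e,Y^e,Z^e)$ for $e\in\{0,1\}$. For
$e\in[0,1]$, take:
\[
 U=(1-e)U^0+eU^1,\qquad Y=(1-e)Y^0+eY^1,\qquad Z=Z^1.
\]
Points \ref{it:range} and \ref{it:sign} follow by linearity, and
Point~\ref{it:energy} by the concavity of $Y\mapsto Y(2V(p)-Y)$.
\end{proof}

\subsection{The fixed point}

We use Schaefer's theorem \cite[Theorem~11.3]{gt}: if $\Phi$ is a continuous map
of a Banach space into itself which sends bounded sets to relatively compact sets,
and if the solutions of $W=s\Phi(W)$ with $s\in[0,1]$ form a bounded set, then
$\Phi$ has a fixed point.

\begin{proof}[Proof of Proposition~\ref{prop:split}]
Fix $\tau\in(0,1)$ and a positive function $\phi\in H$ of norm $1$. For
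$W=(W_0,W_1)\in H^2$ and $t\in[0,1]$, set:
\[
 V_t=\phi+(1-t)|W_0|+t|W_1|.
\]
Lemma~\ref{lem:point}, applied at each $x$ to $e=\eta(x)$ and $t\mapsto V_t(x)$,
gives measurable functions $U_t$, $Y$ and $Z$. Since $U_0,U_1\geq0$ and
$(1-v)U_0+vU_1=U_v\leq V_v$, all these functions are bounded by a constant times
$\phi+|W_0|+|W_1|$. The map $W\mapsto(U_0,U_1)$ is therefore bounded on bounded
subsets of $H^2$, and it is continuous by dominated convergence along
subsequences. As $T$ is compact, the map $\Phi(W)=\tau(TU_0,TU_1)$ is continuous
and sends bounded sets to relatively compact sets.

\medskip
\emph{The a priori bound.} Suppose $W=s\Phi(W)$ with $s\in[0,1]$. Then
$W_0,W_1\geq0$, so $V_t=\phi+s\tau\,TU_t$ for all $t$. Set:
\[
 \mathcal E=\int_\Omega\bigl((1-\theta)pY^2+\theta\eta Z^2\bigr)\,\rd\nu.
\]
By Lemma~\ref{lem:moments}~\ref{it:cubic}, we have
$\E[UV]=(1-\theta)U_pV_p+\theta U_1V_1$. Integrating
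Lemma~\ref{lem:point}~\ref{it:energy} thus gives:
\begin{equation}\label{eq:energy}
 \mathcal E\leq(1-\theta)\langle2pY-U_p,V_p\rangle
 +\theta\langle2\eta Z-U_1,V_1\rangle.
\end{equation}
If $f,g\in H$ and $f-g$ has a constant sign, the symmetry and the positivity of
the kernel imply:
\[
 \langle2f-g,Tg\rangle=\langle f,Tf\rangle-\langle f-g,T(f-g)\rangle
 \leq\langle f,Tf\rangle.
\]
By Lemma~\ref{lem:point}~\ref{it:sign}, this applies to $(f,g)=(pY,U_p)$ and to
$(f,g)=(\eta Z,U_1)$. As $p\un$ and $\eta$ are protective, we obtain:
\[
 \langle2pY-U_p,TU_p\rangle\leq\langle pY,Y\rangle,\qquad
 \langle2\eta Z-U_1,TU_1\rangle\leq\langle\eta Z,Z\rangle.
\]
We insert these bounds in \eqref{eq:energy}, and use $U_p,U_1\geq0$ and then the
Cauchy--Schwarz inequality:
\[
 \mathcal E\leq s\tau\,\mathcal E+2\langle(1-\theta)pY+\theta\eta Z,\phi\rangle
 \leq\tau\,\mathcal E+2\sqrt{\mathcal E}.
\]
Hence $\mathcal E\leq4/(1-\tau)^2$, which bounds $Y$ in $H$. Since
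$(1-p)U_0+pU_1=U_p\leq pY$, this bounds $U_0$, $U_1$ and finally $W$.

\medskip
\emph{Conclusion.} By Schaefer's theorem, there is $W$ such that
$V_t=\phi+\tau TU_t$ for all $t$. Put $\xi_\tau=U_u/V_u$ and
$\zeta_\tau=U_v/V_v$. By Lemma~\ref{lem:point}~\ref{it:range}, almost everywhere:
\begin{equation}\label{eq:closed}
 \xi_\tau\in I,\qquad\zeta_\tau\in J,\qquad
 (1-\lambda)\xi_\tau+\lambda\zeta_\tau=(1-\theta)p+\theta\eta.
\end{equation}
Moreover $T(\xi_\tau V_u)\leq V_u/\tau$. For $f\in H$, the symmetry of the kernel
and the inequality
$2|f(x)f(x')|\leq f(x)^2V_u(x')/V_u(x)+f(x')^2V_u(x)/V_u(x')$ give the Schur
bound:
\[
 \langle\xi_\tau f,T(\xi_\tau f)\rangle
 \leq\int_\Omega\xi_\tau f^2\,\frac{T(\xi_\tau V_u)}{V_u}\,\rd\nu
 \leq\frac1\tau\,\langle\xi_\tau f,f\rangle.
\]
The same holds for $\zeta_\tau$. Let $(\xi,\zeta)$ be a weak-* cluster point of
$(\xi_\tau,\zeta_\tau)$ as $\tau\to1$. As $T$ is compact, both sides of
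\eqref{eq:prot} are weak-* continuous on $\Delta$ for fixed $f$, so $\xi$ and
$\zeta$ are protective. The conditions \eqref{eq:closed} are weak-* closed, and
Lemma~\ref{lem:IJ} shows that $\xi,\zeta\in\Delta_\delta$.
\end{proof}

\section{Properties of the admissible pairs}\label{sec:pairs}

\subsection{Saturated pairs}\label{sec:saturated}

We say that an admissible pair is \emph{saturated} if $v-a=\delta$ and at least
one of the equalities $u=0$, $b-u=\delta$ and $b=1$ holds. We shall see in
Section~\ref{sec:sharp} that every saturated pair maximizes $\theta$.

\begin{lemma}\label{lem:exist}
For all $p,\delta\in(0,1)$, there exists a saturated pair.
\end{lemma}

\begin{proof}
For fixed $u\in[0,p]$, the quantity $v-a$ increases continuously and strictly from
$0$ to $1$ as $v$ goes from $p$ to $1$. So $v-a=\delta$ has a unique solution
$v(u)\in(p,1)$, which is continuous in $u$. Along this curve, the function
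$b-\min(1,u+\delta)$ is continuous. It is negative at $u=p$, where $b=p$. If it
vanishes at some $u\in[0,p)$, take this $u$. Otherwise, take $u=0$.
\end{proof}

\subsection{A polynomial certificate}

The next lemma follows the classical method for extremal moment problems, in which
a polynomial bound is made tight on the support of the candidate measure
\cite{karlin}. Let $D=\{(t,s)\in[0,1]^2:|t-s|\leq\delta\}$.

\begin{lemma}\label{lem:certif}
Let $(u,v)$ be saturated. There exist $w\geq0$ and $q_0,q_1,q_2\in\R$ such that
the function $G(t,s)=s(w-t^2)-q_2t^2-q_1t-q_0$ satisfies:
\[
 G\leq0\text{ on }D,\qquad M:=-G(p,p)>0\qquad\text{and}\qquad
 G(1,0)+M=M/\theta.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moments}, applied with $V(t)=t$, any function of this form
satisfies:
\[
 (1-\lambda)G(u,b)+\lambda G(v,a)=(1-\theta)G(p,p)+\theta G(1,0).
\]
The last claim thus follows once $G(u,b)=G(v,a)=0$. We take:
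\[
 G(t,s)=(s-t+\delta)(w-t^2)-(t-v)^2(t-r),
\]
with $w$ and $r$ to be chosen. This has the required form, as the terms in $t^3$
cancel, and $G(v,a)=0$ as $a=v-\delta$. We shall use:
\[
 \kappa=\frac{b-a}{v-u}=\frac{p(1+p)}{(1-p)\sigma}
 \qquad\text{and}\qquad a+b=p+\frac{2p(p-uv)}{(1-p)\sigma}.
\]

\emph{Case $u=0$.} Take $w=r=0$. Both terms of $G$ are non-positive on $D$. They
vanish at $(0,b)$ and are negative at $(p,p)$.

\medskip
\emph{Case $b-u=\delta$.} Then $a+b=\sigma$ and $2\delta=(1+\kappa)(v-u)$. We have
$\kappa\geq1/2$. Indeed, otherwise $\sigma>2p/(1-p)$, and the formula for $a+b$
gives the contradiction $\sigma<2p$. Set:
\[
 r=-\frac{v-u}2-\kappa u<0\qquad\text{and}\qquad r'=\frac{v-u}2-\kappa v\leq0.
\]
In the polynomial $(t-v)^2(t-r)-(t-u)^2(t-r')$, the coefficient of $t^2$ is
$-2\delta$, and the coefficient of $t$ is $v^2+2vr-u^2-2ur'=0$. This polynomial
can therefore be written $2\delta(w-t^2)$, which defines $w$. Evaluating at $t=u$
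shows that $w>u^2$. We now have:
\[
 G(t,t-\delta)=-(t-v)^2(t-r),\qquad G(t,t+\delta)=-(t-u)^2(t-r').
\]
Both are non-positive for $t\geq0$ and negative at $t=p$, and the second vanishes
at $t=u$. We conclude since $G$ is affine in $s$.

\medskip
\emph{Case $b=1$.} Then $1+\delta-v=\kappa(v-u)$. Set:
\[
 w=v^2-\frac{2\kappa}{1+2\kappa}\,v(v-u)>u^2\qquad\text{and}\qquad
 \omega=\frac{2\kappa^2v}{1+2\kappa}>0.
\]
The monic cubic polynomial $P(t)=(1+\delta-t)(w-t^2)+\omega(t-u)^2$ satisfies
$P(v)=P'(v)=0$. So $P(t)=(t-v)^2(t-r)$, which defines $r$. Since $P(u)>0$, we have
$r<u<\sqrt w$. For $(t,s)\in D$, we get:
\[
 G(t,s)\leq
 \begin{cases}
  G(t,1)=-\omega(t-u)^2&\text{if }t\leq\sqrt w,\\
  G(t,t-\delta)=-(t-v)^2(t-r)&\text{if }t>\sqrt w.
 \end{cases}
\]
These bounds are non-positive, and negative at $t=p$. Finally $G(u,1)=0$.
\end{proof}

\subsection{Estimates}

\begin{lemma}\label{lem:estim}
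Let $\delta_*=\min(\delta,p,1-p)$.
\begin{enumerate}[(i)]
\item\label{it:low} Some admissible pair satisfies
$\theta\geq\frac49\,\delta\delta_*$.
\item\label{it:up} Every admissible pair satisfies
$\theta\leq\delta\delta_*/(1-\delta)$.
\item\label{it:lim} For fixed $p$, the saturated pairs satisfy
$\theta/\delta^2\to4/(3-p)^2$ as $\delta\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v=p+(1-p)t_+$ and $u=p-(1-p)t_-$. By \eqref{eq:abt} and \eqref{eq:ab-p}:
\begin{equation}\label{eq:tpm}
 \theta=\frac{t_+t_-}{1-t_++t_-},\qquad
 \frac{v-a}{t_+}=1-p+\frac{p(1+u)}\sigma,\qquad
 \frac{b-u}{t_-}=1-p+\frac{p(1+v)}\sigma.
\end{equation}

For \ref{it:low}, take $t_+=2\delta/3$ and $t_-=2\delta_*/3$. Then $0<u<p<v<1$ and
$\sigma\geq2p$, so the last two quantities in \eqref{eq:tpm} are at most
$1+p/\sigma\leq3/2$. Hence $v-a\leq\delta$ and $b-u\leq\delta_*$, and the latter
implies $b\leq1$. The pair is admissible, and $\theta\geq t_+t_-$.

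For \ref{it:up}, the same two quantities are always at least $1$, so
$t_\pm\leq\delta$. From $u\geq0$ we get $(1-p)t_-\leq p$, and from $b\leq1$ we get
$pt_-\leq b-p\leq1-p$. Hence $t_-/(1+t_-)\leq\delta_*$. It remains to use
$1-t_++t_-\geq(1-t_+)(1+t_-)$.

For \ref{it:lim}, the numbers $u$, $v$ and $b$ are within $\delta$ of $p$. If
$\delta<\min(p,1-p)$, a saturated pair therefore satisfies $v-a=b-u=\delta$. By
\eqref{eq:tpm}, both $\delta/t_+$ and $\delta/t_-$ tend to $(3-p)/2$.
\end{proof}

\section{SIS model and almost uniform strategies}\label{sec:sis}

\subsection{The setting}\label{sec:setting}

All the models in this paper satisfy the following hypothesis, which is that of
\cite{ddz-sis,ddz}.

\begin{hyp}[On the SIS model]\label{hyp:sis}
The functions $\gamma$ and $k$ are measurable, $\gamma$ is positive and bounded,
$k$ is non-negative, and $\sup_x\int_\Omega\kk(x,x')^q\,\mu(\rd x')$ is finite for
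some $q\in(1,+\infty)$.
\end{hyp}

Let $Tf(x)=\int_\Omega\kk(x,x')f(x')\,\mu(\rd x')$, so that $R_e(\eta)$ is the
spectral radius of $f\mapsto T(\eta f)$ on $L^\infty$. For the weak-* topology,
the set $\Delta_\delta$ is compact and $R_e$ is continuous \cite{ddz,ddz-topo}, so
the minimum defining $S(p,\delta)$ is attained. Multiplying $k$ by a positive
constant does not change $S(p,\delta)$.

\subsection{Reciprocal models}

\begin{lemma}\label{lem:hilbert}
Suppose Assumption~\ref{hyp:sis} and \eqref{eq:recip} hold, and let $\nu$ be the
measure with density $d$ with respect to $\mu$. If $R_0=1/p$, then $T$ satisfies
Assumption~\ref{hyp:T}, and $\eta\in\Delta$ is protective if and only if
$R_e(\eta)\leq1$.
\end{lemma}

\begin{proof}
The kernel of $T$ with respect to $\nu$ is $\kk(x,x')/d(x')$, which is symmetric.
Let $Af=\sqrt\eta\,T(\sqrt\eta f)$. This operator is bounded on $L^\infty$, with
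spectral radius $R_e(\eta)$. By symmetry, it is bounded on $L^1(\nu)$, with adjoint
$A$ on $L^\infty$. It is thus bounded and self-adjoint on $H$.

Let $q'$ be conjugate to $q$. The operator $A$ is bounded from $L^{q'}(\mu)$ to
$L^\infty$ by H\"older's inequality. It is compact on $L^{q'}(\mu)$, as its kernel
has a finite double norm \cite[p.~293]{grobler}. Hence $A^2$ is compact on
$L^\infty$. By duality, it is compact on $L^1(\nu)$, with the same spectral radius.
Now, an operator that is compact on $L^1(\nu)$ and bounded on $L^\infty$ is compact
on $L^2(\nu)$, with the same spectrum as on $L^1(\nu)$
\cite[Theorem~1.6.1 and Corollary~1.6.2]{davies}. We apply this to $A^2$. Since $A$
is self-adjoint, it is compact on $H$ and $\|A\|=R_e(\eta)$.

Taking $\eta=\un$ gives Assumption~\ref{hyp:T}. As the kernel of $A$ is
non-negative, $\|A\|\leq1$ is equivalent to $\langle g,Ag\rangle\leq\|g\|^2$ for
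all $g\in H$ vanishing on $\{\eta=0\}$. The functions $\sqrt\eta f$, $f\in H$, are
dense in this subspace, so the condition is equivalent to \eqref{eq:prot}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:split}]
Rescale $k$ so that $R_0=1/p$. Then apply Lemma~\ref{lem:hilbert} and
Proposition~\ref{prop:split}.
\end{proof}

\subsection{The worst populations}\label{sec:sharp}

\begin{proposition}[Three groups on a path]\label{prop:sharp}
Let $(u,v)$ be saturated. There is a family of symmetric kernels on three groups,
with $\gamma=\un$ and the uniform cost, such that $S(p,1)>0$ and
$\limsup S(p,\delta)/S(p,1)\leq\theta(u,v)$.
\end{proposition}

\begin{proof}
Let $G$ and $M$ be given by Lemma~\ref{lem:certif}, and put $\beta=(1-p)/2$. For
small $\varepsilon>0$ and $(t,s)\in[0,1]^2$, set:
\[
 \psi(t,s)=1-\frac{\beta t}{1-\varepsilon t(s+q_2)}
 \qquad\text{and}\qquad\alpha=\frac p{\psi(p,p)}.
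\]
As $\varepsilon\to0$, we have $\alpha\to p/(1-\beta p)<1$. So $\alpha\psi$ takes
its values in $(0,1)$ for small $\varepsilon$. On $\Omega=\{1,2,3\}$, define:
\[
 K=\begin{pmatrix}
  1/\alpha&\sqrt{\beta/\alpha}&0\\
  \sqrt{\beta/\alpha}&\beta+\varepsilon q_2&\sqrt\varepsilon\\
  0&\sqrt\varepsilon&0
 \end{pmatrix},\qquad
 \mu=\frac1L\bigl(1,\ \alpha\beta(1-\varepsilon q_1),\
 \alpha\beta\varepsilon(w+\varepsilon)\bigr),
\]
where $L$ is the normalizing constant. Take $k(i,j)=K_{ij}/\sqrt{\mu_i\mu_j}$. For
small $\varepsilon$, the masses are positive and $k$ is non-negative.

The number $R_e(\eta)$ is the largest eigenvalue of the symmetric matrix
$K_\eta=(\sqrt{\eta_i}K_{ij}\sqrt{\eta_j})$. Write $\eta=(\eta_1,t,s)$. Gaussian
elimination in $\mathrm{Id}-K_\eta$, starting from the third coordinate, gives the
pivots:
\[
 1,\qquad\pi=1-\beta t-\varepsilon t(s+q_2)>0,\qquad
 1-\frac{\eta_1}\alpha\Bigl(1+\frac{\beta t}\pi\Bigr)
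 =1-\frac{\eta_1}{\alpha\psi(t,s)}.
\]
Hence $R_e(\eta)\leq1$ if and only if $\eta_1\leq\alpha\psi(t,s)$, and the two
equality cases coincide. In particular $R_e(p\un)=1$, so the target is $R_e\leq1$.

For given $(t,s)$, the cheapest strategy that meets the target is thus
$\eta=(\alpha\psi(t,s),t,s)$. Uniformly on $[0,1]^2$, it satisfies:
\begin{align*}
 L\int_\Omega\eta\,\rd\mu
 &=\alpha-\alpha\beta\bigl(t+\varepsilon t^2(s+q_2)\bigr)
 +\alpha\beta(1-\varepsilon q_1)t+\alpha\beta\varepsilon ws+O(\varepsilon^2)\\
 &=\alpha+\alpha\beta\varepsilon\bigl(G(t,s)+q_0\bigr)+O(\varepsilon^2).
\end{align*}
The choice $(t,s)=(p,p)$ gives $p\un$, and therefore:
\[
 C(p\un)-C(\eta)=\frac{\alpha\beta\varepsilon}L
 \bigl(G(t,s)+M+O(\varepsilon)\bigr).
\]
Every strategy in $\Delta_\delta$ has $(t,s)\in D$, where $G+M\leq M$. Without the
constraint, we may take $(t,s)=(1,0)$, where $G+M=M/\theta$. Letting
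$\varepsilon\to0$ ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} and Corollary~\ref{cor:square}]
Consider a reciprocal model, an admissible pair, and a cheapest strategy
$\eta\in\Delta$ meeting the target. Since $C$ is affine, the strategies of
Theorem~\ref{th:split} satisfy:
\[
 (1-\lambda)C(\xi)+\lambda C(\zeta)=C(p\un)-\theta S(p,1).
\]
One of them saves at least $\theta S(p,1)$. So $\Theta(p,\delta)\geq\theta(u,v)$
for every admissible pair. A saturated pair exists by Lemma~\ref{lem:exist}, and
Proposition~\ref{prop:sharp} gives the reverse inequality for any such pair, using
three groups. This proves the theorem. The corollary follows from
Lemma~\ref{lem:estim}; for the optimality of $4/9$, let $\delta\to0$ and then
$p\to0$.
\end{proof}

\subsection{Directed contacts}

\begin{proof}[Proof of Proposition~\ref{prop:directed}]
We first prove \ref{it:three}. Take $\mu=(1-p,p/2,p/2)$. Let $(\un,e_1,e_2)$ be an
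orthonormal basis of $L^2(\mu)$, with $e_1$ proportional to $(0,1,1)-p\un$ and
$e_2=p^{-1/2}(0,1,-1)$. Put $\beta=(1-p)(1-\delta)/3$, and let $B$ be the operator
on $\un^\perp$ whose matrix in the basis $(e_1,e_2)$ is:
\[
 \begin{pmatrix}1+1/\beta&-n\\ n&1-\beta\end{pmatrix}.
\]
Define $T\un=\un/p$, and $T=B^{-1}$ on $\un^\perp$. The kernel of $T$ is
$1/p+O(1/n)$. It is positive for large $n$, and $R_0=1/p$.

Suppose $R_e(\eta)=1$. By the Perron--Frobenius theorem, there is
$\varphi=\varphi_1e_1+\varphi_2e_2$ such that $\un+\varphi\geq\zero$ and
$T(\eta(\un+\varphi))=\un+\varphi$, that is:
\begin{equation}\label{eq:perron}
 \eta(\un+\varphi)=p\un+B\varphi.
\end{equation}
The function $\un+\varphi$ is non-negative with integral $1$, hence bounded by
$1/\min_i\mu_i$. So \eqref{eq:perron} gives $\varphi=O(1/n)$, uniformly in $\eta$.
Integrating \eqref{eq:perron} against $\un-\varphi$ gives:
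\begin{equation}\label{eq:gain}
 \int\eta\,\rd\mu-p=\int\eta\varphi^2\,\rd\mu
 -(1+1/\beta)\varphi_1^2-(1-\beta)\varphi_2^2.
\end{equation}
In particular $\int\eta\,\rd\mu=p+O(n^{-2})$. If moreover $\eta\in\Delta_\delta$,
then for large $n$:
\[
 \int\eta e_2^2\,\rd\mu=\frac{\eta_2+\eta_3}2
 \leq\int\eta\,\rd\mu+(1-p)\delta\leq1-2\beta.
\]
The right-hand side of \eqref{eq:gain} is then at most
$-\varphi_1^2/\beta+2|\varphi_1\varphi_2|-\beta\varphi_2^2\leq0$. A strategy of
$\Delta_\delta$ with $R_e<1$ can be moved towards $\un$, within $\Delta_\delta$ and
at decreasing cost, until $R_e=1$. Hence $S(p,\delta)=0$.

Now choose $\eta$ with $R_e(\eta)=1$ on the broken line joining $\zero$, $(0,1,1)$
and $\un$. Since $\int\eta\,\rd\mu\to p$, we have $\eta\to(0,1,1)$ as
$n\to\infty$. By \eqref{eq:perron}, $B\varphi$ tends to a non-zero multiple of
$e_1$, so $n\varphi\to ce_2$ with $c\neq0$. Then \eqref{eq:gain} gives
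$n^2(\int\eta\,\rd\mu-p)\to\beta c^2>0$. Hence $S(p,1)>0$ for large $n$.

\medskip
We now prove \ref{it:circle}. On $\Omega=\R/\mathbb Z$ with the Lebesgue measure,
consider:
\[
 Tf(x)=\int_0^\varepsilon n\,\mathrm e^{-nt}f(x-t)\,\rd t,
 \qquad\text{so that } R_0=1-\mathrm e^{-n\varepsilon}\leq1.
\]
Vaccinating an arc of length $\varepsilon$ leaves a Volterra operator with a
bounded kernel on the complementary arc, whose spectral radius is zero. Let
$\eta\in\Delta_\delta$ have mean $m\geq p$, so that $\eta\geq p-\delta>0$. The
function $f(x)=\exp\bigl(n\int_0^x(\eta/m-1)\bigr)$ is positive, continuous and
periodic, and:
\[
 T(\eta f)(x)=m\Bigl(1-\exp\Bigl(-\frac nm\int_{x-\varepsilon}^x\eta\Bigr)\Bigr)f(x)
 \geq m\bigl(1-\mathrm e^{-n\varepsilon(p-\delta)}\bigr)f(x).
\]
Iterating gives $R_e(\eta)\geq m(1-\mathrm e^{-n\varepsilon(p-\delta)})$. For
large $n$, the condition $R_e(\eta)\leq pR_0$ thus forces $m\leq p+\varepsilon$.
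\end{proof}

\subsection{On the endemic prevalence}

The second loss considered in \cite{ddz} is the prevalence
$\I(\eta)=\int_\Omega\mathfrak g\,\eta\,\rd\mu$, where $\mathfrak g$ is the
maximal $[0,1]$-valued solution of:
\[
 \gamma(x)\mathfrak g(x)=(1-\mathfrak g(x))\int_\Omega
 k(x,x')\eta(x')\mathfrak g(x')\,\mu(\rd x').
\]
It vanishes if and only if $R_e(\eta)\leq1$ \cite{ddz-sis}. When $R_0>1$,
Theorem~\ref{th:main} with $p=1/R_0$ therefore gives the exact worst share for the
target $\I=0$.

\begin{remark}[Positive targets]
There is no analogous guarantee for positive targets, even when $k$ is symmetric.
Take the uniform cost and:
\[
 \mu=(1/2,1/2),\qquad
 k=\begin{pmatrix}8&2\varepsilon^2\\2\varepsilon^2&0\end{pmatrix},\qquad
 \gamma=(1,\varepsilon^3).
\]
The equilibrium equations are
$\mathfrak g_1=(1-\mathfrak g_1)(4\eta_1\mathfrak g_1+\varepsilon^2\eta_2\mathfrak g_2)$
and $\varepsilon\mathfrak g_2=(1-\mathfrak g_2)\eta_1\mathfrak g_1$. Fix $c>0$. If
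$\eta_1\geq1/4+c$, then $\mathfrak g_1>0$, and the first equation gives
$\mathfrak g_1\geq1-1/(4\eta_1)$. It follows that
$\eta_1\mathfrak g_1\to\eta_1-1/4$ and $\mathfrak g_2\to1$ as $\varepsilon\to0$.
So $\I(\eta)\to7/8-C(\eta)$, uniformly on $\{\eta_1\geq1/4+c\}$.

If $\delta<1/2$ and $c$ is small, this set contains all the strategies of
$\Delta_\delta$ with cost at most $1/2+c$. The target $\I\leq3/8$ thus costs
$1/2+o(1)$, both with uniform and with almost uniform strategies. On the other
hand, the strategy $(1/(4+\varepsilon),1)$ has $R_e=1$, and so it eradicates the
disease at cost $3/8+o(1)$. The share of the saving available in $\Delta_\delta$
tends to zero.
\end{remark}

\begin{thebibliography}{99}

\bibitem{bft} D.~Bertsimas, V.~F. Farias and N.~Trichakis.
The price of fairness. \emph{Oper. Res.} 59 (2011), 17--31.

\bibitem{bvw} T.~Breugem and L.~N. Van Wassenhove.
The price of imposing vertical equity through asymmetric outcome constraints.
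\emph{Management Sci.} 68 (2022), 7977--7993.

\bibitem{davies} E.~B. Davies.
\emph{Heat kernels and spectral theory}. Cambridge University Press, 1989.

\bibitem{ddz-sis} J.-F. Delmas, D.~Dronnier and P.-A. Zitt.
An infinite-dimensional metapopulation SIS model.
\emph{J. Differential Equations} 313 (2022), 1--53.

\bibitem{ddz} J.-F. Delmas, D.~Dronnier and P.-A. Zitt.
Optimal vaccination strategies for an heterogeneous SIS model.
arXiv:2503.15960, 2025.

\bibitem{ddz-reg} J.-F. Delmas, D.~Dronnier and P.-A. Zitt.
Optimal vaccination: various (counter) intuitive examples.
arXiv:2112.08756, 2021.

\bibitem{ddz-Re} J.-F. Delmas, D.~Dronnier and P.-A. Zitt.
The effective reproduction number: convexity, concavity and invariance.
\emph{J. Eur. Math. Soc.}; earlier version in arXiv:2110.12693.

\bibitem{ddz-topo} J.-F. Delmas, D.~Dronnier and P.-A. Zitt.
Topological properties of the effective reproduction number in an heterogeneous
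SIS model. arXiv:2504.00055, 2025.

\bibitem{eo} S.~Enayati and O.~Y. \"Ozalt{\i}n.
Optimal influenza vaccine distribution with equity.
\emph{European J. Oper. Res.} 283 (2020), 714--725.

\bibitem{flzt} M.~Feng, Z.~Lin, C.~Zhou and L.~Tian.
When is vaccine prioritization worth optimizing? arXiv:2607.00484, 2026.

\bibitem{friedland} S.~Friedland.
Convex spectral functions. \emph{Linear Multilinear Algebra} 9 (1981), 299--316.

\bibitem{gt} D.~Gilbarg and N.~S. Trudinger.
\emph{Elliptic partial differential equations of second order}. 2nd ed., Springer,
1983.

\bibitem{grobler} J.~J. Grobler.
Compactness conditions for integral operators in Banach function spaces.
\emph{Indag. Math.} 32 (1970), 287--294.

\bibitem{karlin} S.~Karlin and W.~J. Studden.
\emph{Tchebycheff systems: with applications in analysis and statistics}.
Interscience, 1966.

\bibitem{ks} M.~J. Keeling and A.~Shattock.
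Optimal but unequitable prophylactic distribution of vaccine.
\emph{Epidemics} 4 (2012), 78--85.

\bibitem{ye} Y.~Ye.
On affine scaling algorithms for nonconvex quadratic programming.
\emph{Math. Programming} 56 (1992), 285--300.

\bibitem{ym} M.~Yi and A.~Marathe.
Fairness versus efficiency of vaccine allocation strategies.
\emph{Value in Health} 18 (2015), 278--283.

\end{thebibliography}
\end{document}
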